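# Statistical Limits of Two-Community Graphical Channel Models and a Hölder Inequality Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-community graphical channel model, $n$ vertices carry hidden binary labels, and every set of $k$ vertices produces a noisy measurement. Kim's local-to-global amplification theorem concerns permutation-invariant channels whose Chernoff divergences converge on the scale $\log n/n^{k-1}$. Under a further regularity assumption, it says that recovering all labels fails asymptotically as often as some single label is misjudged given the others.

We give a short proof. Each measurement involves only $k$ vertices, so Finner's form of Hölder's inequality reduces the main estimate in each direction to one vertex. The threshold for exact recovery then follows from the scaling assumption alone. For amplification we use only the continuity clause of the further assumption, taken at the decision level of the one-vertex test. Even that clause is used only at the threshold and for models that are asymptotically, but not exactly, symmetric in the two labels.

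## 1 Introduction

Many clustering problems ask for the hidden labels of $n$ items, given independent measurements that each involve a few items. As a first example, consider the stochastic block model with two symmetric, assortative communities. A vertex with too many neighbors in the wrong community is misclassified even by an observer who knows all other labels. Such vertices are essentially the only obstruction to exact recovery [2, 9]. Abbe [1] calls this phenomenon *local-to-global amplification*.

The main theorem of Kim's thesis [8, Theorem 4.11] extends it to general channels on complete $k$-uniform hypergraphs with two communities. We reprove that theorem together with its companions: weak amplification, the threshold, and the symmetric version [8, Theorem 4.9, Corollary 4.12, Theorem 4.13]. The hypotheses are a scaling assumption $(A_1)$ and, in some cases, a continuity assumption $(A_2)$. Section 2.3 states both and explains how we read $(A_2)$.

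The difficulty is that the tests at different vertices share measurements. The usual remedy is to show that they are almost independent. This is more than the threshold requires. Given the labels, Finner's inequality [6] gives

$$\mathbb P(\text{no test fails})\le\prod_v \mathbb P(\text{the test at }v\text{ does not fail})^{1/k},$$

and the exponent $1/k$ does not move the threshold. The same inequality controls the shared measurements in the proof of achievability.

### 1.1 Earlier work: An overview

For special channels, the dependence has been handled by passing to a small set of vertices (Abbe, Bandeira and Hall [2]) or by a covariance estimate (Mossel, Neeman and Sly [9]). Thresholds for several communities were found by Abbe and Sandon [3] for graphs and by Zhang and Tan [11] for hypergraphs, using two-stage algorithms. Dreveton, Fernandes and Figueiredo [4] treat general edge distributions for $k=2$ under a strict concavity hypothesis.

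The closest argument is that of [8]. It proves impossibility by the second moment method, through an almost-independence lemma and an assumed large deviation bound. It is written out for strongly asymmetric models away from the threshold. Above the threshold, it compares global and local failure only up to a factor $n^{o(1)}$.

In that whole range, our proof uses no second moment argument, no correlation estimate and no part of $(A_2)$, and it gives the factor $1+o(1)$. This answers, in that range, the question in [8, §4.3.2] of whether $(A_2)$ is needed.

We keep two ideas from [8]: testing a nearby competitor one vertex at a time, with the edges split into private and shared ones, and the edge count for distant competitors. In the cases that need $(A_2)$ we also use a second moment, as in [1, 8, 9]. The tilting argument in Lemma 4.3 is classical; see [10]. Families of the kind in Finner's inequality are also called read-$k$ families [7], and the inequality has been applied to majority dynamics on block models [5]. We know of no earlier use of it for exact recovery.

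### 1.2 Organization of the paper

Section 2 describes the model and Section 3 states the results. Sections 4.1–4.4 contain the whole proof in the range treated in [8]. Sections 4.5 and 4.6 add the threshold case and the asymptotically symmetric models. Section 5 gives applications.

## 2 Exact recovery in the graphical channel model

### 2.1 Description of the model

Fix $k\ge2$ and $\rho\in(0,1)$, and let $V=[n]$. An *edge* is a $k$-subset of $V$. The labels $x_v\in\{0,1\}$ are independent, with law $p(1)=\rho$, $p(0)=1-\rho$. Given $x$, the measurements $y_e$ are independent, and $y_e$ has density $q_{|x[e]|}$, where $|x[e]|=\sum_{v\in e}x_v$. The densities $q_0,\dots,q_k$ depend on $n$ and are mutually absolutely continuous.

We write $\mathbb P_x$ and $\mathbb E_x$ for probability and expectation given $x$. For a labeling $z$, let $z^S$ be $z$ with the labels in $S$ flipped. Put $z^v=z^{\{v\}}$, $\bar z=z^V$ and $p(z)=\prod_vp(z_v)$.

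### 2.2 Global and local recovery

The maximum *a posteriori* (MAP) estimator maximizes

$$\ell(z)=\log p(z)+\sum_e\log q_{|z[e]|}(y_e).$$

Let $L_v(z)=\ell(z^v)-\ell(z)$ and $L_v=L_v(x)$. Thus $L_v$ is the log posterior odds against the true label of $v$, given $y$ and all other labels. Counting ties as failures, as in [8, §4.2.1], set

$$p_v=\mathbb P(L_v\ge0),\qquad \lambda=\sum_vp_v,\qquad p_{\rm local}=\mathbb P\big(\max_vL_v\ge0\big),$$

$$p_{\rm global}=\mathbb P(\ell\text{ has a maximizer other than }x).$$

For the symmetric models defined below, "other than $x$" is replaced by "other than $x$ and $\bar x$".

### 2.3 Chernoff divergences and assumptions

Let $N=\binom{n-1}{k-1}$, $\varepsilon=(\log n)/N$ and $D_\alpha(q:q')=-\log\int q^\alpha (q')^{1-\alpha}$.

**Assumption $(A_1)$.** *For all $s,t$ and all real $\alpha$, the limit $d_{s:t}(\alpha)=\lim_nD_\alpha(q_s:q_t)/\varepsilon$ exists and is finite. Some $d_{s:t}$ is not identically zero.*

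The bounds on derivatives that [8] includes in $(A_1)$ are not needed. Since $D_\alpha$ is concave in $\alpha$, the convergence is uniform on bounded intervals. As in [8, §4.2.4], define

$$\pi_t=\binom{k-1}{t}\rho^t(1-\rho)^{k-1-t},\qquad I(\alpha)=\sum_{t=0}^{k-1}\pi_t\,d_{t+1:t}(\alpha),\qquad I=\max_{0\le\alpha\le1}I(\alpha).$$

The model is *symmetric* if $\rho=1/2$ and $d_{t:k-t}\equiv0$ for all $t$, and *asymmetric* otherwise. It is *exactly symmetric* if $\rho=1/2$ and $q_t=q_{k-t}$ for all $t$.

**Assumption $(A_2)$.** *Let $N_t=(\pi_t+o(1))N$. Let $T$ be a sum of independent terms, $N_t$ of which are distributed as $\log(q_{t+1}/q_t)(Y)$ with $Y\sim q_t$, for $0\le t<k$. Put $c=\log\frac{1-\rho}{\rho}$. Then $\mathbb P(T\ge c+s_n)/\mathbb P(T\ge c)\to1$ whenever $s_n\to0$.*

*Remark.* In [8], $(A_2)$ consists of a large deviation lower bound, which we do not assume, and a continuity clause. That clause is printed for levels $\delta\log n$ with $\delta$ constant, but the proof of [8, Lemma 4.18] applies it at the decision level $c$. We state it as it is applied. For $\rho=1/2$, our version is the case $\delta=0$ of the printed one. The reading therefore affects the amplification statement (3.1) only when $I=1$ and $\rho\ne1/2$, a case that the proof in [8] excludes.

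## 3 Main results

**Theorem 3.1 (Weak amplification and threshold).** *Assume $(A_1)$. Then $p_v=n^{-I+o(1)}$ and $p_{\rm global}\le n^{1-I+o(1)}$. Hence, if $I>1$, the MAP estimator recovers $x$ with probability $1-o(1)$, up to a global switch when the model is symmetric. If $I<1$, every estimator $\hat x$ has $\mathbb P(\hat x\in\{x,\bar x\})=o(1)$.*

**Theorem 3.2 (Strong amplification).** *Assume $(A_1)$ and one of the following:*

*(a) $I\ne1$, and the model is asymmetric or exactly symmetric;*

*(b) $(A_2)$ holds.*

*Then*

$$p_{\rm global}=(1+o(1))\,p_{\rm local}\qquad\text{and}\qquad1-o(1)-\lambda^{-1}\le p_{\rm local}\le\lambda.\tag{3.1}$$

*In case (b), $p_{\rm global}$ may be replaced by the error probability of the MAP estimator with any rule for ties.*

### 3.1 Proof overview

One vertex fails with probability $n^{-I+o(1)}$. If $I<1$, Finner's inequality shows that some vertex fails with high probability. If $I>1$, a maximizer of $\ell$ is close to $x$, and Finner's inequality shows that it is wrong on a given set of $m$ vertices with probability at most $n^{-(I-o(1))m}$. Sets with $m\ge2$ then contribute much less than single vertices.

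## 4 Proofs

We assume $(A_1)$ throughout. The bound $p_{\rm local}\le\lambda$ is the union bound.

Call $x$ *typical* if $\big|\sum_vx_v-\rho n\big|\le n^{2/3}$, and call a probability *negligible* if it is $n^{-\omega(1)}$. By Hoeffding's inequality, $x$ is atypical with negligible probability. All estimates under $\mathbb P_x$ are for typical $x$. They are uniform in $x$ and in the vertices and sets involved. Put

$$\gamma=(\log n)^{-1/(2k)},\qquad\chi(w)=\cosh w-1.$$

### 4.1 Preliminaries

**Lemma 4.1 (Finner [6]).** *If each $f_v\ge0$ is a function of $(y_e)_{e\ni v}$, then $\mathbb E_x\prod_vf_v\le\prod_v\|f_v\|_k$, where $\|f\|_k=(\mathbb E_xf^k)^{1/k}$.*

*Proof.* Integrate out one variable $y_e$. Only the $k$ factors with $v\in e$ can depend on it. By Hölder's inequality, the integral of their product is at most $\prod_{v\in e}(\mathbb E_{y_e}f_v^k)^{1/k}$. The new factors do not depend on $y_e$ and have the same norms as the old ones. Repeat for every edge. ∎

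Let $h_{s,t}=\|\sqrt{q_s}-\sqrt{q_t}\|_{L^2}$ be the Hellinger distance. Then

$$h_{s,t}^2=2\big(1-e^{-D_{1/2}(q_s:q_t)}\big)=\big(2d_{s:t}(\tfrac12)+o(1)\big)\varepsilon.$$

**Lemma 4.2 (One edge).** *Fix a real number $a$ and a product $M$ of fixed real powers of ratios $q_i/q_j$. For all $r,s,t$,*

$$\int q_rM\big((q_s/q_t)^a-1\big)=O\big(h_{s,t}\sqrt\varepsilon\big).$$

*Proof.* By absorbing $q_r/q_t$ into $M$, we may take $r=t$. Put $R=q_s/q_t$. Since $\int q_t(R-1)=0$, the integral equals $\int q_t(\sqrt R-1)\Psi$, where

$$\Psi=M\,\frac{R^a-1}{\sqrt R-1}-a(\sqrt R+1).$$

As a function of the variables $X_j=\log(q_j/q_t)$, $\Psi$ is smooth, vanishes at the origin and grows at most exponentially. Hence $\Psi^2\le C\sum_j\chi(bX_j)$ for some constants $b,C$. By $(A_1)$ at $\alpha=\pm b$, we get $\int q_t\Psi^2=O(\varepsilon)$. Now apply the Cauchy–Schwarz inequality. ∎

We record two consequences of the case $M=1$.

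First, $d_{s:t}(\frac12)=0$ implies $d_{s:t}\equiv0$. So some $d_{s:t}(\frac12)$ is positive. By the triangle inequality for $h$, we have $I\ge I(\frac12)>0$, and for every $r$ there is a $t$ with $d_{r:t}(\frac12)>0$.

Second, let $B$ be a sum of terms $\log(q_{s_e}/q_{t_e})(y_e)$ over at most $\theta N$ distinct edges. Then, for fixed $a$,

$$\mathbb E_xe^{aB}\le e^{O(\theta\log n)}.\tag{4.1}$$

### 4.2 Local recovery: One vertex

The variable $L_v$ consists of a bounded prior term and one independent term for each edge through $v$. Such an edge has *type* $t$ if $t$ of its other vertices have label 1. There are $(\pi_t+O(n^{-1/3}))N$ edges of type $t$.

**Lemma 4.3.** *Let $A$ be obtained from $L_v$ by deleting the terms of at most $k\gamma N$ edges. Then, uniformly in $w$ and $\tau$,*

*(i) $\mathbb P_x(A\ge-w)\le n^{-I+o(1)}e^{|w|}$ for all real $w$;*

*(ii) $\mathbb P_x(A\ge\tau)\ge n^{-I-o(1)}e^{-3\tau}$ for $(\log n)^{2/3}\le\tau\le\frac I3\log n$.*

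*Proof.* Let $K(\alpha)=\log\mathbb E_xe^{\alpha A}$. An edge of type $t$ contributes $-D_\alpha(q_{t+1}:q_t)$ to $K$ if $x_v=0$, and $-D_{1-\alpha}(q_{t+1}:q_t)$ if $x_v=1$. In both cases,

$$\min_{[0,1]}K=-(I+o(1))\log n.$$

Markov's inequality at the minimizer gives (i).

For (ii), note that $K$ is convex, $K(0)=0$ and $K(1)=O(1)$. Hence $K'(0)<0$ and $K'(1)\ge(I-o(1))\log n$. Choose $\alpha\in[0,1]$ with $K'(\alpha)=2\tau$, and reweight $\mathbb P_x$ by $e^{\alpha A-K(\alpha)}$.

Under the new law, $A$ has mean $2\tau$ and its terms are still independent. By $(A_1)$, each edge term $X$ has $\widetilde{\mathbb E}e^{\pm X}=1+O(\varepsilon)$, so $\widetilde{\mathbb E}X^2\le2\widetilde{\mathbb E}\chi(X)=O(\varepsilon)$. Thus $A$ has variance $O(\log n)=o(\tau^2)$, and it lies in $[\tau,3\tau]$ with probability at least $1/2$. Undoing the reweighting gives $\mathbb P_x(A\ge\tau)\ge\frac12e^{K(\alpha)-3\tau}$. ∎

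Taking $w=0$ and $\tau=(\log n)^{2/3}$, we see that $\mathbb P_x(L_v>0)$ and $\mathbb P_x(L_v\ge0)$ are both $n^{-I+o(1)}$. Hence $p_v=n^{-I+o(1)}$ and $\lambda=n^{1-I+o(1)}$.

### 4.3 Lower bound: Impossibility

Let $Z=\#\{v\ne1:L_v>0\}$ and $p_*=\mathbb P(Z>0)$.

An observer who is told $x_1$ can turn an estimate of $\{x,\bar x\}$ into an estimate of $x$. That observer's best rule is to maximize $\ell$ over $\{z:z_1=x_1\}$, and this rule fails when $Z>0$. So every estimator fails with probability at least $p_*$, even up to a global switch. In particular,

$$p_*\le\min(p_{\rm local},p_{\rm global}).\tag{4.2}$$

Lemma 4.1, applied to the indicators of $\{L_v\le0\}$, gives

$$\mathbb P_x(Z=0)\le\prod_{v\ne1}\big(1-\mathbb P_x(L_v>0)\big)^{1/k}\le\exp\big(-n^{1-I-o(1)}\big).\tag{4.3}$$

If $I<1$, then $p_*\to1$. This proves both theorems for $I<1$, since the bound $p_{\rm global}\le n^{1-I+o(1)}$ is trivial for $I\le1$.

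### 4.4 Upper bound: Achievability

**Lemma 4.4.** *Except with negligible $\mathbb P_x$-probability, every maximizer of $\ell$ is within Hamming distance $\gamma n$ of $x$ or, if the model is symmetric, of $\bar x$.*

If $x^S$ is a maximizer, then correcting one of its labels cannot increase $\ell$. So the event

$$F_S=\{L_v(x^{S\setminus v})\ge0\text{ for all }v\in S\}$$

occurs.

**Lemma 4.5.** *If $|S|=m\le\gamma n$, then $\mathbb P_x(F_S)\le n^{-(I-o(1))m}$.*

Suppose that $I>1$ and the model is asymmetric or exactly symmetric. In the latter case $\ell(\bar z)=\ell(z)$, so in both cases only maximizers near $x$ need be considered. Since $F_{\{v\}}=\{L_v\ge0\}$, the two lemmas give

$$0\le p_{\rm global}-p_{\rm local}\le\sum_{m\ge2}n^{(1-I+o(1))m}+n^{-\omega(1)}=n^{2(1-I)+o(1)}.$$

By (4.2) and (4.3), $p_{\rm local}\ge n^{1-I-o(1)}$, so the difference is $o(p_{\rm local})$. The lower bound in (3.1) holds because $\lambda\to0$. This proves Theorem 3.2(a), and also Theorem 3.1 for these models.

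#### Proof of Lemma 4.4

Markov's inequality for $e^{(\ell(z)-\ell(x))/2}$, together with $D_{1/2}(q_s:q_t)\ge h_{s,t}^2/2$, gives

$$\mathbb P_x(\ell(z)\ge\ell(x))\le\sqrt{p(z)/p(x)}\;e^{-H(z)},\qquad H(z)=\frac12\sum_eh^2_{|x[e]|,|z[e]|}.\tag{4.4}$$

Let $z$ be at distance more than $\gamma n$ from both $x$ and $\bar x$. There is a set $U$ on which $x$ and $z$ equal the same constant $i$, and a set $U'$ on which they equal opposite constants, each of size at least $\gamma n/2$. One of the two labelings is $i$ throughout $U\cup U'$. The other is $i$ on $U$ and $1-i$ on $U'$.

Choose $t$ with $d_{ki:t}(\frac12)>0$. There are $\Omega(\gamma^kn^k)$ edges with $|t-ki|$ vertices in $U'$ and the rest in $U$, and each contributes $\Omega(\varepsilon)$ to $H(z)$. So $H(z)=\Omega(n\sqrt{\log n})$. The prior factor and the number of labelings are $e^{O(n)}$, so a union bound excludes all such $z$.

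Now let $z$ be within distance $\gamma n$ of $\bar x$. For each $t$, there are $\Omega(n^k)$ edges with $|x[e]|=t$ and $|z[e]|=k-t$. Hence

$$H(z)=\Omega(\sigma^2n\log n),\qquad\text{where }\sigma=\max_th_{t,k-t}/\sqrt\varepsilon.\tag{4.5}$$

If some $d_{t:k-t}\not\equiv0$, then $\sigma$ is bounded away from zero and the same union bound applies. If $\rho\ne1/2$, then $p(z)/p(x)=e^{-\Omega(n)}$, while there are only $e^{o(n)}$ such $z$. These two cases cover all asymmetric models. ∎

#### Proof of Lemma 4.5

Call an edge *private* if it meets $S$ in one vertex, and *shared* if it meets $S$ in more. Each $v\in S$ lies in at most $(m-1)\binom{n-2}{k-2}\le(km/n)N$ shared edges. The labelings $x$ and $x^{S\setminus v}$ agree on the private edges through $v$. Therefore

$$L_v=A_v+B_v,\qquad L_v(x^{S\setminus v})=A_v+B_v',\tag{4.6}$$

where $A_v$ collects the prior term and the private edges, and $B_v,B_v'$ are sums over the shared edges through $v$.

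The $A_v$ are independent of each other and of the shared measurements. Condition on the latter, apply Lemma 4.3(i), and then apply Lemma 4.1:

$$\mathbb P_x(F_S)\le\mathbb E_x\prod_{v\in S}n^{-I+o(1)}e^{|B_v'|}\le\prod_{v\in S}n^{-I+o(1)}\big\|e^{|B_v'|}\big\|_k.$$

Each norm is $n^{o(1)}$, by (4.1) with $a=\pm k$ and $\theta=k\gamma$. ∎

### 4.5 The threshold case: Proof of Theorem 3.2(b)

We may assume $I\ge1$. Put $\eta=1/\log n$ and

$$G_S=F_S\cap\{L_v<-\eta\text{ for all }v\in S\}.$$

The first lemma below sharpens Lemma 4.5 when the local tests succeed with margin $\eta$. The second is the only place where $(A_2)$ is used.

**Lemma 4.6.** *If $1\le|S|=m\le\gamma n$, then $\mathbb P_x(G_S)\le\big(n^{-I+o(1)}(m/n)^{1/k}\big)^m$.*

**Lemma 4.7.** *Assume $(A_2)$. Then $\mathbb P(|L_v|\le2\eta)=o(p_v)$, and $\mathbb P(L_u\ge0,\,L_v\ge0)\le(1+o(1))p_v^2$ for $u\ne v$.*

Since $\binom nm\le(en/m)^m$, Lemma 4.6 gives

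$$\sum_{1\le|S|\le\gamma n}\mathbb P_x(G_S)\le\sum_{m\ge1}n^{(1-I-1/k+o(1))m}=o(\lambda).$$

For asymmetric models, Lemma 4.4 now yields

$$p_{\rm global}\le\mathbb P\big(\max_vL_v\ge-2\eta\big)+o(\lambda).\tag{4.7}$$

Section 4.6 proves (4.7) for symmetric models.

By (4.2), (4.7) and Lemma 4.7, both $p_{\rm local}$ and $p_{\rm global}$ lie between $p_*$ and $p_*+o(\lambda)$. So does the error probability of any MAP estimator. Lemma 4.7 also gives

$$p_*\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge(1-o(1))\frac{\lambda}{1+\lambda}\ge1-o(1)-\lambda^{-1}.$$

Along a subsequence on which $\lambda$ is bounded, $o(\lambda)=o(p_*)$. Along one on which $\lambda\to\infty$, we have $p_*\to1$. In either case all these probabilities are $(1+o(1))p_*$, which proves (3.1).

Both lemmas rest on two elementary bounds. Since $\chi(w)=\frac12e^{|w|}(1-e^{-|w|})^2$,

$$e^{|w|}\le n^{o(1)}\chi(w)\qquad\text{for }|w|\ge\eta/2.\tag{4.8}$$

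Since $\chi(w)^k\le\chi(kw)$, any $B$ as in (4.1) with $\theta\le k\gamma$ satisfies

$$\|\chi(B)\|_k\le\big(e^{O(\theta\log n)}-1\big)^{1/k}\le n^{o(1)}\theta^{1/k}.\tag{4.9}$$

#### Proof of Lemma 4.6

Use (4.6) and condition on the shared measurements. The requirements $A_v+B_v'\ge0$ and $A_v+B_v<-\eta$ force $\max(|B_v|,|B_v'|)>\eta/2$. By Lemma 4.3(i) and (4.8), they hold together with conditional probability at most $n^{-I+o(1)}(\chi(B_v)+\chi(B_v'))$. Multiply over $v\in S$, and apply Lemma 4.1 and (4.9) with $\theta=km/n$. ∎

#### Proof of Lemma 4.7

Let $N_t=\lfloor(1-n^{-1/4})\pi_tN\rfloor$. For typical $x$ and each $t$, choose $N_t$ edges of type $t$ that contain $v$ but not $u$. Write $L_v=A_v+W_v$, where $A_v$ now collects the prior term and the chosen edges. Do the same with $u$ and $v$ exchanged.

Under $\mathbb P_x$, the variables $A_u$, $A_v$ and the pair $(W_u,W_v)$ are independent. By (4.9), $\chi(W_u)$ and $\chi(W_v)$ have $L^2$ norm $n^{-\Omega(1)}$. The tail $\mathbb P_x(A_v\ge s)$ depends on $x$ only through $i=x_v$. Call it $g_i(s)$, and put $g=(1-\rho)g_0+\rho g_1$. Lemma 4.3 gives $g(0)=n^{-I+o(1)}$.

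When $x_v=0$, $A_v$ is distributed as $T-c$ in $(A_2)$. So $|A_v|\le4\eta$ has probability $o(g_0(0))$. On this event, the likelihood ratio of the chosen measurements between $x_v=1$ and $x_v=0$ is bounded. The same estimate therefore holds when $x_v=1$, and

$$g(\pm4\eta)=(1+o(1))\,g(0).\tag{4.10}$$

For $|s|\le2\eta$ and every real $w$,

$$g_i(s-w)\le g_i(-3\eta)+n^{-I+o(1)}\chi(w).$$

This follows from monotonicity if $|w|\le\eta$, and from Lemma 4.3(i) and (4.8) otherwise. Substitute $W_v$ and $W_u$ for $w$, and average first over $y$ and then over $x$. Using the Cauchy–Schwarz inequality, the independence of $x_u$ and $x_v$, and (4.10), we obtain

$$\mathbb P(L_v\ge-2\eta)\le(1+o(1))g(0),\qquad\mathbb P(L_u\ge0,\,L_v\ge0)\le(1+o(1))g(0)^2.$$

Finally, $\mathbb P_x(|W_v|>\eta)\le\mathbb E_x\chi(W_v)/\chi(\eta)=o(1)$. Hence $\mathbb P(L_v>2\eta)\ge(1-o(1))g(4\eta)$. By (4.10), $p_v=(1+o(1))g(0)$, and both claims follow. ∎

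### 4.6 Recovery up to a global switch

It remains to prove, for symmetric models, the bound on $p_{\rm global}$ in Theorem 3.1 when $I>1$, and (4.7) when $I\ge1$. The only new point is that a maximizer may lie near $\bar x$, which is also typical.

Define $\bar F_S$ and $\bar G_S$ like $F_S$ and $G_S$, with $\bar x$ in place of $x$. Let $F$ be either event. It depends only on the at most $mN$ edges that meet $S$. For fixed $b>1$, Hölder's inequality and symmetry give

$$\mathbb P_x(F)\le\mathbb P_{\bar x}(F)^{1-1/b}\exp\Big(-\frac1b\sum_{e\cap S\ne\emptyset}D_b\big(q_{|x[e]|}:q_{k-|x[e]|}\big)\Big)=\mathbb P_{\bar x}(F)^{1-1/b}\,n^{o(m)}.$$

Raising the bounds of Lemmas 4.5 and 4.6 to the power $1-1/b$ costs a factor $n^{O(m/b)}$. Since $b$ is arbitrary, those bounds also hold for $\mathbb P_x(\bar F_S)$ and $\mathbb P_x(\bar G_S)$. Summing the bounds for $F_S$ and $\bar F_S$ over nonempty $S$ completes Theorem 3.1.

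For (4.7), discard all the events $G_S$ and $\bar G_S$, at a cost of $o(\lambda)$. What is left to bound is the event that $\max_vL_v<-2\eta$, some maximizer is within distance $\gamma n$ of $\bar x$, and $L_v(\bar x)\ge-\eta$ for some $v$. Recall $\sigma$ from (4.5).

**Case 1: $\sigma\ge n^{-1/8}$.** A maximizer $\bar x^S$ with $m=|S|\le\gamma n$ exists only with negligible probability. For $m\le\sqrt n$, (4.4) and (4.5) bound each of the $e^{O(\sqrt n\log n)}$ candidates by $e^{-\Omega(n^{3/4})}$. For $m>\sqrt n$, use $\binom nmn^{-(I-o(1))m}\le n^{-(1/2-o(1))m}$.

**Case 2: $\sigma<n^{-1/8}$.** Each edge through $v$ contributes two terms of the form $\log(q_{k-t}/q_t)(y_e)$ to $\Delta=L_v(\bar x)-L_v$. Fix $\alpha\in[0,1]$, depending only on $x_v$, with $\mathbb E_xe^{\alpha L_v}=n^{-I+o(1)}$. Two applications of Lemma 4.2 per edge give, for fixed $a$,

$$\mathbb E_xe^{\alpha L_v+a\Delta}=\big(1+O(\sigma\log n)\big)\,\mathbb E_xe^{\alpha L_v}.$$

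Combining the cases $a=\alpha$ and $a=\alpha\pm1$, we get

$$\mathbb E_x\big[e^{\alpha L_v(\bar x)}\chi(\Delta)\big]\le n^{-I-1/8+o(1)}.$$

If $L_v(\bar x)\ge-\eta$ and $L_v<-2\eta$, the integrand is at least $e^{-\eta}\chi(\eta)=n^{-o(1)}$. Markov's inequality and a sum over $v$ give probability $o(\lambda)$.

This proves (4.7) and completes the proofs of both theorems. ∎

## 5 Applications

To locate a threshold, it now suffices to compute the limits in $(A_1)$.

### 5.1 Gaussian channels

Let $q_t=\mathcal N(\mu_t,1/\varepsilon)$, with constants $\mu_t$ not all equal. Then $d_{s:t}(\alpha)=\frac12\alpha(1-\alpha)(\mu_s-\mu_t)^2$, so $I=\frac18\sum_t\pi_t(\mu_{t+1}-\mu_t)^2$.

### 5.2 Hypergraph block models with two communities

Let $\rho=1/2$, $q_0=q_k=\mathrm{Ber}(a\varepsilon)$, and $q_t=\mathrm{Ber}(b\varepsilon)$ otherwise, with distinct $a,b>0$. Since

$$D_\alpha\big(\mathrm{Ber}(a\varepsilon):\mathrm{Ber}(b\varepsilon)\big)/\varepsilon\to\alpha a+(1-\alpha)b-a^\alpha b^{1-\alpha},$$

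we get $I=2^{1-k}(\sqrt a-\sqrt b)^2$. In [8, Theorem 3.1] the two communities have exactly equal sizes. The same lemmas cover that prior.

**Corollary 5.1.** *Assume $(A_1)$, compute $I$ with $\rho=1/2$, and let $x$ be uniform among labelings with $n/2$ ones. Exact recovery up to a global switch is achievable if $I>1$. If $I<1$, every estimator fails with probability $1-o(1)$.*

*Proof.* The bounds behind achievability hold under $\mathbb P_x$ for every typical $x$, so they apply to this prior.

Let $I<1$, $\delta=\frac14\min(I,1-I)$ and $\tau=\delta\log n$. Apply Lemmas 4.1 and 4.3(ii) within each community. With high probability there are $u,v\ne1$ with different labels and $L_u,L_v\ge\tau$. By (4.6) with $S=\{u,v\}$,

$$\ell(x^S)-\ell(x)=L_u+L_v+B_v'-B_v.$$

Use (4.1) with exponents $\pm3/\delta$ and a union bound over pairs. With high probability, $|B_v|,|B_v'|<\tau$ for all pairs. Then $x^S$ is balanced, agrees with $x$ at vertex 1, and has $\ell(x^S)>\ell(x)$. The argument for (4.2) finishes the proof. ∎
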